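# Antibiotic conservation and cross-resistance under infinite-horizon Bertrand competition

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve an infinite-horizon price game between the owners of two antibiotics sold to myopic patients. For symmetric drugs we study regular equilibria, a class of smooth symmetric Markov equilibria. Once the drugs are equally effective, their price obeys the Pigouvian formula with the sign of cross-resistance reversed. With linear demand, linear resistance and a bound on cross-resistance, a regular equilibrium exists, and from that point on the duopoly is first best if and only if cross-resistance is zero. With inelastic demand and asymmetric drugs, the unique threshold equilibrium cycles the drugs optimally if and only if their own-resistance rates are equal, however asymmetric the (smaller) cross effects are.

## 1. Introduction

If antibiotic effectiveness is overused because nobody owns it, patents are a natural remedy. But a patented antibiotic competes with other drugs, and its use may breed resistance to them. This has motivated proposals for patents broad enough to place related drugs under one owner (Laxminarayan, 2002). Eswaran and Gallini (2018) argue instead that competition between drugs can slow resistance. The question is complicated by cross-sensitivity, whereby using one drug restores the effectiveness of another (Imamovic and Sommer, 2013).

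Recent work asks how the prospect of competition affects an incumbent. Jia and Ma (2026) show that it may restrict sales to deter a Cournot rival. Mazzoleni and Virk (2025) show that deterring a Bertrand rival always calls for conservation in a linear two-period model. Their duopoly lasts one period, so the better drug takes the market and neither firm has anything left to conserve. This leaves open how competing owners manage effectiveness after entry, and how their choices compare with the social optimum.

Existing results on dynamic price competition do not settle the matter. Ledvina and Sircar (2011) study Bertrand competition with exhaustible capacities by asymptotic and numerical methods. The efficiency theorem of Bergemann and Välimäki (1996) relies on a long-lived buyer. With myopic buyers, the closest model is the finite sequential auction of Gale and Stegeman (2001), whose outcome can be inefficient (Ahunbay and Vetta, 2020). To our knowledge, the infinite-horizon price game between owners of cross-resistant drugs has not been solved.

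We keep the demand and resistance structure of Mazzoleni and Virk (2025) and let competition continue forever. Let $\theta$ denote own-resistance and $\phi$ cross-resistance. We obtain three main results.

First, in a regular equilibrium, as defined below, the markup on two equally effective drugs satisfies
$$rp=\dot p+(\theta-\phi)Q/2,$$
where $r$ is the discount rate and $Q$ is total output. This holds for general smooth demand and symmetric resistance dynamics. The Pigouvian formula has $\theta+\phi$ in place of $\theta-\phi$.

Second, in the linear model with demand slope $\beta$, we construct a regular equilibrium on the whole state space whenever $|\phi|<\theta$ and $|\phi|\le r\beta$. Starting from equal effectiveness, it is first best if $\phi=0$, overuses the drugs if $\phi>0$, and underuses them if $\phi<0$. It yields more surplus than a broad patent whenever $\phi\le\theta/2$.

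Third, we solve the game in closed form for asymmetric drugs, inelastic demand and discrete doses. The gap between the market's threshold for switching drugs and the planner's does not depend on cross-resistance at all.

The reason for the reversed sign is that a firm which gives up a sale does not prevent the treatment. Its rival supplies the dose, so its own drug loses $\phi$ rather than $\theta$. A planner who withholds the dose saves $\theta$ on one drug and $\phi$ on the other.

Section 2 proves these results and then returns to entry deterrence. Section 3 discusses their implications and limits.

## 2. Conservation under continuing price competition and varying degrees of cross-resistance

Time is continuous. An incumbent ($I$) and an entrant ($E$) sell at rates $x$ and $y$, with cumulative outputs $X$ and $Y$. Effectiveness, net of the common marginal cost $c<\alpha$, is
$$q_I=\alpha-c-\theta X-\phi Y,\qquad q_E=\alpha-c-\phi X-\theta Y. \tag{1}$$
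A firm charging markup $p_i$ makes patients the *offer* $u_i=q_i-p_i$. Patients take the better offer, and total output is $Q=\max\{u_I,u_E,0\}/\beta$.

The firm with the more effective drug is the *leader* and the other is the *follower*. The drugs are at *parity* when $X=Y$. Tied offers are resolved in favor of the leader, and the market is split equally if they occur at parity.

**Assumption 1.** $|\phi|<\theta$.

Negative values of $\phi$ represent cross-sensitivity. We write $s=\theta-\phi>0$ and $\sigma=(\theta+\phi)/2>0$.

**Assumption 2.** $|\phi|\le r\beta$.

This bounds the cross effect but leaves own-resistance unrestricted. Except in Theorem 1(a), we choose units so that $r=\beta=1$.

A *Markov equilibrium* is a pair of continuous markup functions of the state that generates a path from every state, and against which no firm gains by adopting another locally bounded measurable price path. Let $V_i$ be firm $i$'s value. The equilibrium is *regular* if:

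1. It is symmetric, and only the leader sells away from parity.
2. The follower is *cautious*: its markup leaves it indifferent about who makes a marginal sale. For firm $I$ this means $p_I=\partial_YV_I-\partial_XV_I$.
3. Near each parity state with positive effectiveness, values are $C^2$, markups and $Q$ are $C^1$, and $Q>0$.

Caution is the refinement of Bergemann and Välimäki (1996). It is the dynamic counterpart of a losing Bertrand firm pricing at cost. Section 2.5 obtains the same pricing rule in a discrete model without any smoothness condition.

### 2.1 Monopoly and First-Best Benchmarks

We repeatedly use a standard verification argument. Suppose $W\ge0$ is a continuous function of the state and, along every feasible path,
$$\text{flow payoff}+\dot W-W\le0. \tag{2}$$
Then $W$ bounds the discounted payoff, and any bounded path satisfying (2) with equality attains the bound.

Define positive numbers $\mu$, $k$ and $\kappa^*$ by
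$$2\theta\mu^2+2\mu=1,\qquad 2\sigma k^2+2k=1,\qquad \sigma\kappa^{*2}+\kappa^*=1 .$$
For a secure monopolist with one drug, take $W=\mu^2q_I^2$. The left side of (2) is $-(x-\mu q_I)^2$, so it produces $x=\mu q_I$.

With two drugs, let $m=(q_I+q_E)/2$ and $\Delta=q_I-q_E$. The flow of total surplus is $xq_I+yq_E-Q^2/2$. For $W=\kappa^{*2}m^2/2+\Delta^2/(4s)$, the left side of (2) is
$$-(Q-\kappa^*m)^2/2-\Delta^2/(4s).$$
Starting from parity, the first best therefore uses both drugs equally, with $Q=\kappa^*m$. The Pigouvian markup $p^*=(1-\kappa^*)m$ satisfies
$$p^*=\dot p^*+(\theta+\phi)Q/2. \tag{3}$$
Likewise, $W=k^2m^2+\Delta^2/(4s)$ shows that a single owner of both drugs, starting from parity, uses them equally with $Q=km$.

### 2.2 Post-Entry Bertrand Competition

Let $\kappa$ be the positive root of
$$\sigma\kappa^2+(1-\phi)\kappa=1. \tag{4}$$

**Theorem 1.**

(a) *Replace (1) by $q_I=\psi(X,Y,t)$ and $q_E=\psi(Y,X,t)$, where $\psi$ is $C^1$ and $\theta=-\psi_X>\phi=-\psi_Y$ at parity. Let $Q$, where positive, be any $C^1$ function of time and the best offer, with positive derivative in the latter. Allow strategies to depend on time. In every regular equilibrium, the markup at parity with positive effectiveness satisfies*
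$$rp=\dot p+(\theta-\phi)Q/2. \tag{5}$$

(b) *In the linear model under Assumption 1, every regular equilibrium starting from parity with common effectiveness $q>0$ remains at parity, with $Q=\kappa q$ at all dates.*

*Proof.* Since only the leader sells away from parity, $|X-Y|$ never increases. Parity is therefore preserved.

(a) Write $V=V_I$ and $p=p_I$. Where $X>Y$, near parity, the incumbent is the follower, so
$$rV-V_t=QV_Y,\qquad p=V_Y-V_X .$$
Applying $\partial_Y-\partial_X$ to the first equation gives
$$rp-p_t=Qp_Y+(Q_Y-Q_X)V_Y .$$
This extends to parity by continuity, and there $Q_Y=Q_X$ by symmetry. Along the path, $\dot p=p_t+Q(p_X+p_Y)/2$. Hence $rp-\dot p=Q(p_Y-p_X)/2$.

The best offer $u$ is $C^1$ because $Q$ is. The function $u-u_I$ is nonnegative and vanishes at parity, so $u$ and $u_I$ have the same gradient there. Symmetry gives $u_X=u_Y$. Since $p=q_I-u_I$, we obtain $p_Y-p_X=\theta-\phi$.

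(b) While $q>0$ we have $p=q-Q$ and $\dot q=-\sigma Q$. By (4) and (5), $e=Q-\kappa q$ satisfies $\dot e=e/\kappa$.

*Case 1: $e(0)<0$.* Then $q\ge|e|/\kappa$ grows without bound, although $q$ is decreasing.

*Case 2: $e(0)>0$.* Then $Q\ge e(0)$, so $q$ reaches zero in finite time. Shortly before that date the markup $(1-\kappa)q-e$ is negative, and every later sale also makes a loss. The firms' values are then negative, although each can secure zero by not selling.

Both cases are impossible, so $e=0$. ∎

Part (a) allows for nonlinear resistance and for recovery of effectiveness over time. It is only a necessary condition, so we turn to existence.

### 2.3 Existence of Equilibrium

We must rule out large deviations, such as waiting until the rival's drug is worn out. Let $S_0=(\alpha-c)/(\theta+\phi)$, and set
$$S=S_0-\min\{X,Y\},\qquad Z=S_0-\max\{X,Y\}.$$
The leader's sales reduce $S$ and the follower's reduce $Z$. Their effectiveness levels are $q_L=\theta S+\phi Z$ and $q_F=\phi S+\theta Z$, with gap $g=s(S-Z)$.

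Let $L$ and $u$ be the leader's value and offer, and let $F$ and $b$ be the follower's. We seek values homogeneous of degree two in $(S,Z)$, and offers homogeneous of degree one, such that wherever $q_L>0$,
$$F_S=-\frac Fu,\qquad L_S=q_L-u-\frac Lu,\qquad b=q_F-F_Z+F_S,\qquad u=\max\{b,\sqrt L\}. \tag{6}$$
The leader sets a limit price when $u=b$, and is unconstrained when $u=\sqrt L$. Equivalently, $L_S=q_L-H(L,b)$, where $H(L,b)$ is the infimum of $a+L/a$ over positive $a\ge b$. Where $q_L\le0$, we set $L=F=u=0$ and $b=q_F$.

**Lemma 1.** *Under Assumptions 1 and 2, system (6) has a continuous solution with $L\ge0$ and $0\le F\le u^2$. The values are $C^1$ off the ray $Z=0$, and both are positive if $Z>0$. Near parity with $Z>0$, $u=b$ is smooth. At such parity states,*
$$L=F,\qquad L_S=F_Z,\qquad L_Z=F_S,\qquad u_S=u_Z. \tag{7}$$

*Proof. Case 1: $Z>0$.* By homogeneity, take $Z=1$ and $S\ge1$. Write
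$$\ell=L(S,1),\qquad f=F(S,1),\qquad T=S+1,\qquad \tau=T/u.$$
Euler's identity gives $F_Z=2f-Sf'$, so the first three equations of (6) become
$$f'=-f/u,\qquad \ell'=q_L-u-\ell/u,\qquad b=q_F-(2+\tau)f .$$
Define
$$d=Tu'-u,\qquad M=1-\frac{Tf}{u^2},\qquad N=(\tau+1)(\tau+2)f-s .$$
Then $d=u_S-u_Z$ and $\tau'=-d/u^2$. Differentiating $b$ yields
$$b'=\phi+\frac{(2+\tau)f}{u}+\frac{fd}{u^2},\qquad T^2\Big(\frac{b-u}{T}\Big)'=N-Md. \tag{8}$$

*Initial conditions.* Set
$$u(1)=u_0=2\sigma\kappa,\qquad p_0=2\sigma-u_0,\qquad f(1)=\ell(1)=v_0=\frac{u_0p_0}{2+2u_0}.$$
Equation (4) implies
$$p_0(u_0+2)=su_0,\qquad p_0=u_0^2/2-\phi u_0 .$$
Thus $0<p_0<u_0(1+u_0)$. It follows that $b=u$, $N=0$, $M>0$ and $\ell<u^2$ at $S=1$.

*A bound on the leader's value.* Let $w=\sqrt\ell$. For any positive choice of $u(\cdot)$, we claim that as long as $\ell>0$,
$$J\equiv T(q_L-2w)-2w^2>0. \tag{9}$$
At $S=1$ this follows from $v_0<p_0/2$ and $2\sqrt{v_0}<\sqrt{2u_0p_0}\le u_0+p_0/2$. Since $u+\ell/u\ge2w$, we have $w'\le(q_L-2w)/(2w)$. At a first zero of $J$ this gives $w'\le w/T$, and hence $J'\ge\theta T-q_L=s>0$, a contradiction.

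*Limit pricing.* Let $u$ solve $d=N/M$ for as long as $u,f,M>0$ and $\ell<u^2$. By (8), $b=u$ throughout. Whenever $N=0$ we have $\tau'=0$ and $N'<0$. Hence $N\le0$ and $d\le0$. Moreover,
$$(\ell/f)'=(q_L-u)/f\ge2+\tau,$$
so $\ell\ge Sf$.

Using $b=u$, we can write
$$N=(1+\phi)T+u-M(T+2u).$$
Since $\phi\ge-1$, it follows that $M\ge u/(T+2u)$. The inequality $\ell'\ge g-\sqrt\ell$ keeps $\ell$ away from zero, and $\sqrt\ell<u<q_F$. On bounded intervals, the solution therefore stays in a compact set on which $u,f,M>0$. This phase either lasts forever or ends at a point where $\ell=u^2$.

*Unconstrained pricing.* From that point on, set $u=\sqrt\ell$. Then $d=J/(2u)>0$ and $u<q_L/2$ by (9), so the solution continues for all larger $S$. Now $u$ rises while $\tau$ and $f$ fall. Hence $N\le0$ and $M=1-\tau f/u>0$ persist, and (8) gives $b\le u$.

We have solved (6), and $M>0$ gives $F\le u^2$. At $S=1$ we have $d=0$ and
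$$L_S=p_0-v_0/u_0=2v_0+v_0/u_0=F_Z.$$
Euler's identity then gives $L_Z=F_S$, which proves (7).

*Case 2: $Z\le0$.* Set $F=0$ and $b=q_F$. If $Z<0$, then $q_F<0$ when $q_L$ is small and positive, and $L=\mu^2q_L^2$ solves (6) there. Continue it by $L_S=q_L-H(L,q_F)$. The solution stays positive because $q_L>\max\{q_F,0\}$, and it cannot explode because $L_S\le q_L$. If $Z=0$, take $L=\lambda S^2$, where $\lambda>0$ is the unique solution of $2\lambda+H(\lambda,\phi)=\theta$.

It remains to check continuity at $Z=0$. In Case 1, $f\le v_0$ and $N\le0$, so $F=O(Z^2)$ and $0\le q_F-b\le sZ$. By homogeneity, $L=O(Z^2)$ for $S\le|Z|$. The function $H$ is nondecreasing in $L$ and 1-Lipschitz in $b$. For $S\ge|Z|$, the distance $|L(S,Z)-L(S,0)|$ therefore grows in $S$ at a rate $O(|Z|)$. Continuity follows. ∎

The next lemma shows that the leader never prefers to let its rival sell. We write $a^+=\max\{a,0\}$ and $a^-=\max\{-a,0\}$.

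**Lemma 2.** *The solution in Lemma 1 satisfies $-b^+L_Z\le L$ whenever $Z\ne0$.*

*Proof.* Since $b\le u$ and $L\ge0$, it suffices to show that $\Gamma\equiv L/u+L_Z\ge0$ wherever $b>0$. Where $q_L>0$, $u$ is locally Lipschitz, and so is $\Gamma$ by (6) and Euler's identity. Differentiating (6) gives, for almost every $S$,
$$\Gamma_S+\frac\Gamma u=\frac{q_L-u}{u}+\phi-u_S+(u_S-u_Z)\Big(1-\frac L{u^2}\Big). \tag{10}$$
Where $u=\sqrt L$, the right side equals $q_L/(2u)+\phi$. We show that $\Gamma$ starts nonnegative and that the right side of (10) is nonnegative.

*Case 1: $Z=1$.* By (7), $\Gamma=0$ at $S=1$. Under unconstrained pricing, (9) gives $q_L/(2u)+\phi>1+\phi\ge0$.

Under limit pricing, substitute $u'=b'$ from (8). The right side of (10) becomes
$$\frac gu+d\Big(1-\frac{\ell+f}{u^2}\Big)\ \ge\ \frac gu+dM=\frac{g+uN}{u},$$
where we used $d\le0$ and $\ell+f\ge Tf$. In this phase $uN=T(q_F-u+\phi u)-u^2$. Differentiating and using (8) once more,
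$$(g+uN)'=-d\,(1-\phi+2f/u)\ge0,$$
because $\phi\le1$. Since $g+uN=0$ at $S=1$, it remains nonnegative.

*Case 2: $Z<0$.* If $q_L\le0$, then $b\le0$. If $q_L>0$ and $\phi\le0$, the identity $\theta q_F=(\theta^2-\phi^2)Z+\phi q_L$ again gives $b<0$.

So let $\phi>0$. For small positive $q_L$ we have $\Gamma=\mu q_L(1+2\mu\phi)>0$. Where $u=\sqrt L$, the right side of (10) is positive. Where $u=q_F>\sqrt L$, it is at least
$$g/q_F-s=s(S-Z-q_F)/q_F .$$
This is nonnegative, since $q_F>0$ forces $S>0$ and hence $q_F\le\phi S\le S$. ∎

**Theorem 2.** *Under Assumptions 1 and 2, the offers $u$ and $b$ form a regular equilibrium of the linear model. If $\max\{X,Y\}<S_0$, both firms have positive value. The leader then sells alone until parity is reached in finite time, after which the firms share the market forever.*

*Proof.* Give each firm the value $L$ when it leads and $F$ when it follows. By Lemma 1 this function is nonnegative, continuous, and $C^1$ off $Z=0$.

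A deviating firm can serve the market with an offer $a$ at least as good as its rival's, or leave the market to the rival. A split market gives a convex combination of these two cases. Condition (2) therefore requires
$$a(q_L-a-L_S)\le L\ \text{ for }a\ge b^+,\qquad -b^+L_Z\le L,$$
$$a(q_F-a-F_Z)\le F\ \text{ for }a\ge u,\qquad -uF_S\le F .$$
All four inequalities are immediate if $q_L\le0$. Otherwise, the first follows from $L_S=q_L-H(L,b)$, the second is Lemma 2, and the fourth is an equality by (6). For the third, (6) and $F\le u^2$ give
$$q_F-F_Z=b+F/u\le u+F/u\le a+F/a .$$

The ray $Z=0$ causes no difficulty. Since $Z$ never increases, any path passes through at most three time intervals, on which $Z>0$, $Z=0$ and $Z<0$. On the middle interval only the leader sells, so only derivatives in $S$ are needed. By continuity, the integrated inequalities for the three intervals can be added.

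The prescribed play generates a bounded path and satisfies (2) with equality, at parity by (7). Thus no deviation is profitable. If $Z>0$, then $u$ is bounded away from zero on the way to parity, so parity is reached in finite time.

The first two regularity conditions hold by construction. Near parity both firms offer $u>0$, which is $C^1$ across parity because $u_S=u_Z$. On both sides of parity, (6) says that the derivative of $V_i$ in firm $i$'s own cumulative output is $u+V_i/u-q_i$. This is $C^1$. By Euler's identity the other partial derivative is also $C^1$, so $V_i$ is $C^2$. ∎

### 2.4 Welfare and Patent Breadth

**Theorem 3.** *Under Assumptions 1 and 2, consider any regular equilibrium of the linear model, starting from parity with positive effectiveness.*

1. *It is first best if and only if $\phi=0$. At each level of effectiveness, output is too high if $\phi>0$ and too low if $\phi<0$.*
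2. *With a tax of $\phi\kappa^{*2}m$ per dose, a regular equilibrium exists and every regular equilibrium is first best.*
3. *If $\phi\le\theta/2$, the untaxed duopoly yields strictly more surplus than a single owner of both drugs.*

*Proof. Part 1.* By (4), $\sigma\kappa^2+\kappa-1=\phi\kappa$, so $\kappa-\kappa^*$ has the sign of $\phi$. Apply Theorem 1(b) and Section 2.1.

*Part 2.* Let $\gamma=\phi\kappa^{*2}<1$. After-tax effectiveness $q_i-\gamma m$ follows the linear model with the same $s$, with $\sigma$ replaced by $(1-\gamma)\sigma$, and with $\phi$ replaced by $\phi-\gamma\sigma=\phi\kappa^*$. Both assumptions still hold, so Theorem 2 applies. Substitution shows that the root of (4) is now $\kappa^*/(1-\gamma)$. By Theorem 1(b), output is $\kappa^*m$.

*Part 3.* Equal use with $Q=am$ yields surplus $m^2(a-a^2/2)/(1+2\sigma a)$. Use $\sigma=(1-2k)/(2k^2)$, where $0<k<1/2$. Surplus exceeds its value at $a=k$ exactly when
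$$k<a<\bar\kappa\equiv k(2-k)/(1-k).$$
We have $\kappa>k$ because $\sigma k^2+(1-\phi)k<2\sigma k^2+2k=1$. By (4), $\kappa<\bar\kappa$ if and only if
$$\phi<\bar\phi\equiv1+\sigma\bar\kappa-\frac1{\bar\kappa}=\frac{2-4k+k^2}{2k(1-k)(2-k)} .$$

*Case 1: $k\le1/3$.* The inequality $\bar\phi>1$ is equivalent to $2-8k+7k^2-2k^3>0$. This cubic decreases on $[0,1/3]$ and equals $1/27$ at $1/3$. Hence $\phi\le1<\bar\phi$.

*Case 2: $k>1/3$.* The inequality $\bar\phi>2\sigma/3$ is equivalent to $7k^3-26k^2+20k-4>0$. This cubic is concave on $[1/3,1/2]$ and positive at both endpoints. Since $\phi\le\theta/2$ means $\phi\le2\sigma/3$, again $\phi<\bar\phi$. ∎

On the first-best path, each drug has discounted future sales of $\kappa^{*2}m/2$. The tax in Part 2 is therefore *twice* the damage that a dose does to future users of the rival drug.

### 2.5 Asymmetric Drugs and Cycling

Cross effects need not be reciprocal, so it also matters which drug is used when. To isolate this margin, suppose that one patient must be treated in each period, and let the discount factor be $\delta\in(0,1)$.

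Label the drugs 1 and 2. A dose of drug $i$ lowers its own effectiveness by $\theta_i$ and the other drug's by $\phi_i$. In place of Assumptions 1 and 2, we assume only that $s_i=\theta_i-\phi_i>0$.

Strategies are pure and depend on the gap $g=q_1-q_2\in\mathbb R$, with markups of at most linear growth. Tie-breaking is part of the equilibrium. An equilibrium is *cautious* if the firm that does not sell is indifferent about selling at its posted price. It is a *threshold equilibrium* if, in addition, firm 1 sells above some value of $g$ and firm 2 sells below it.

For a function $v$ of the state, define
$$A_iv=v-\delta\cdot(v\text{ after one dose of drug }i).$$
These operators commute. On functions of linear growth, each has a positive inverse given by a geometric series. Put
$$g^*=\frac{\delta(s_2-s_1)}{1-\delta},\qquad g^\circ=\frac{\delta(\phi_1-\phi_2)}{1-\delta},\qquad h=A_1A_2g=(1-\delta)^2(g-g^*).$$

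**Theorem 4.** *In the model with inelastic demand and $s_1,s_2>0$:*

1. *There is a threshold equilibrium, unique up to who sells at the threshold. Its threshold is $g^*$ and its markups are*
$$p_1^*=(A_1A_2)^{-1}h^+,\qquad p_2^*=(A_1A_2)^{-1}h^- .$$
2. *In every state, it gives each firm at least as much as any other cautious Markov equilibrium.*
3. *The planner's threshold is $g^\circ$, and*
$$g^*-g^\circ=\frac{\delta(\theta_2-\theta_1)}{1-\delta}.$$
*Hence the threshold equilibrium is efficient from every state if and only if $\theta_1=\theta_2$.*

*Proof.* Let $z_1=A_2V_1$ and $z_2=A_1V_2$. Thus $z_i$ is the excess of firm $i$'s value over what it gets by letting its rival sell. The cautious equilibria are exactly the solutions of
$$p_1-p_2=g,\qquad A_iV_i=p_i,\qquad z_i\ge0,\qquad z_j=0\text{ where }j\text{ does not sell}. \tag{11}$$
Indeed, offers must be tied, or the seller would raise its price. The second condition is accounting for the seller and caution for its rival. The third says that the seller does not gain by withdrawing, and the last is accounting for the rival. Conversely, (11) excludes one-period deviations, which suffices under linear growth. From (11),
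$$A_1^2z_1=A_1A_2p_1,\qquad A_2^2z_2=A_1A_2p_2,\qquad A_1^2z_1-A_2^2z_2=h. \tag{12}$$

*Part 1.* The stated markups differ by $g$. With $V_i^*=A_i^{-1}p_i^*$, they give
$$z_1^*(g)=\sum_{n\ge0}(n+1)\delta^nh^+(g-ns_1),\qquad z_2^*(g)=\sum_{n\ge0}(n+1)\delta^nh^-(g+ns_2).$$
Both are nonnegative. The first vanishes for $g\le g^*$ and the second for $g\ge g^*$, so (11) holds.

Now take an equilibrium with threshold $\hat g$. Where firm 1 sells, it also sells at every larger gap, so $A_2^2z_2=0$ and $A_1^2z_1=h$. Symmetrically, where firm 2 sells, $A_1^2z_1=0$ and $A_2^2z_2=-h$. On $(\hat g,\hat g+s_1)$ this gives $h=z_1\ge0$, so $\hat g\ge g^*$. On $(\hat g-s_2,\hat g)$ it gives $-h=z_2\ge0$, so $\hat g\le g^*$. By (12), the markups are $p_i^*$.

*Part 2.* We adapt the declining-price argument of Gale and Stegeman (2001). For any cautious equilibrium, let $\eta=p_1-p_1^*=p_2-p_2^*$. Where firm 2 sells, $z_1=0$, so $A_2p_1=A_1z_1\le0$. But $A_2p_1^*=A_1^{-1}h^+\ge0$, so $A_2\eta\le0$. Likewise, $A_1\eta\le0$ where firm 1 sells.

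Along this equilibrium's path, therefore, $\eta_t\le\delta\eta_{t+1}$. Linear growth gives $\eta\le0$, and so $V_i-V_i^*=A_i^{-1}\eta\le0$.

*Part 3.* Let
$$\Omega=(A_1A_2)^{-1}\max\{A_2q_1,A_1q_2\},\qquad \nu=A_2q_1-A_1q_2=(1-\delta)(g-g^\circ).$$
Then $A_1\Omega-q_1=A_2^{-1}\nu^-$ is nonnegative and vanishes exactly when $g\ge g^\circ$. Similarly, $A_2\Omega-q_2=A_1^{-1}\nu^+$ is nonnegative and vanishes exactly when $g\le g^\circ$. So $\Omega$ solves the planner's Bellman equation, with threshold $g^\circ$. Subtracting $g^\circ$ from $g^*$ completes the proof. ∎

A tax of $\delta\theta_i/(1-\delta)$ per dose of drug $i$ moves the market's threshold to $g^\circ$. A regulator can thus obtain optimal cycling without knowing either cross effect.

For symmetric drugs, the markup at $g=0$ is
$$(\theta-\phi)(\delta+\delta^3+\delta^5+\cdots).$$
This is $\theta-\phi$ times the discounted sales of a firm that sells every other period, the discrete counterpart of (5).

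### 2.6 Entry Decision and Equilibrium Characterization

We return to the linear continuous-time model, with the equilibrium of Theorem 2 played after entry. Entry after the incumbent has sold $X$ yields the values
$$\pi_E(X)=L(S_0,S_0-X),\qquad \pi_I(X)=F(S_0,S_0-X).$$
Suppose entry occurs as soon as $\pi_E(X)$ covers the entry cost $R$, as it would if developers raced for a single place in the market. Let $X_L(R)$ be the smallest $X\in[0,(\alpha-c)/\theta)$ with $\pi_E(X)\ge R$, if there is one.

**Proposition 1.** *Under Assumptions 1 and 2, with $\phi\ge0$ and this entry rule, entry is:*

1. *blockaded if $X_L(R)$ does not exist;*
2. *delayed if $X_L(R)>0$, in which case the incumbent produces strictly less than a secure monopolist at every $X<X_L(R)$, but entry occurs in finite time;*
3. *immediate if $R\le\pi_E(0)$, where $\pi_E(0)=v_0S_0^2>0$.*

*Proof.* The third case follows from Lemma 1. In the first, the monopoly path never triggers entry. Triggering it at $X\ge(\alpha-c)/\theta\ge S_0$ leaves the incumbent $\pi_I=0$, so it cannot do better.

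In the second case, $\pi_I(X_L)<\mu^2q_I(X_L)^2$. Indeed, since $\phi\ge0$, the incumbent's post-entry output path would earn at least as much under monopoly. That path begins with an idle spell, so it is not optimal under monopoly.

Solve $W'=2\sqrt W-q_I$ backward from $W(X_L)=\pi_I(X_L)$. Since $q_I>0$, the solution is positive on $[0,X_L)$. Before entry, the left side of (2) is $-(x-\sqrt W)^2$, so the incumbent produces $\sqrt W$. This path reaches $X_L$ in finite time, because either $W(X_L)>0$ or $W$ vanishes linearly there.

The monopoly value $\mu^2q_I^2$ solves the same equation with a larger terminal value. Positive solutions cannot meet, so $\sqrt W<\mu q_I$. ∎

## 3. Conclusions

The incentive to conserve before entry, identified by Mazzoleni and Virk (2025), survives an infinite horizon under the conditions of Proposition 1. Their winner-take-all outcome does not, unless the incumbent's cumulative output has already reached $S_0$. The entrant's drug also wears out, and the incumbent returns to the market.

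What follows entry depends on the margin considered. For the volume of use, two price-setting owners of equally effective drugs without cross-resistance charge the Pigouvian price in every regular equilibrium. Under our assumptions, separate patents remain better than a broad one when cross-resistance is as much as half of own-resistance. For the choice between drugs under inelastic demand, threshold equilibrium prices account fully for asymmetric cross effects, and only unequal own-resistance distorts the rotation.

These conclusions have limits. Regularity is an equilibrium selection, and we have not characterized nonsmooth or collusive equilibria. Existence in continuous time is proved for the linear model under Assumption 2, and its welfare results start from parity. Our measure of surplus omits the benefit of reduced transmission. The case of three or more drugs, and that of asymmetric drugs with elastic demand, remain open.
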